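\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf A Classification of Laws of Robustness}
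\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A law of robustness gives the smallest Lipschitz constant with which a class of
complexity $nq$ can fit $n$ noisy samples. In Bubeck and Sellke's law this constant decays
like $q^{-1/2}$. Peter showed that under exponential concentration the worst case decays
like $q^{-1}$. We determine which curves occur for distributions on $\R^d$, for $q$ at
least polylogarithmic in $n$. Up to constant factors, they are the curves $1/D(q)$ for
which $D$ is nondecreasing, $D(q)/q$ is nonincreasing, and
$D(q)\ge\min\{1,\sqrt{q/d}\}\sup D$. Each such curve is the exact law, at all budgets at
once, of an isotropic sub-Gaussian distribution on a sphere. Conversely, the law of every
distribution has this form, up to constant changes in the sample size and the error level.
As a consequence, the worst-case complexity forced by an $O(1)$-Lipschitz fit under
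$\psi_\alpha$ concentration is of order $nd^{\alpha/2}$ for every $\alpha\in[1,2]$. None
of these bounds loses a logarithmic factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model needs spare capacity to fit noise smoothly. Measure the capacity of a class by its
complexity $Q$, which is its parameter count times a logarithmic precision factor, and call
$q=Q/n$ the \emph{budget} per sample. If the covariates have Gaussian concentration on
$\R^d$, \citet{BS21} prove that a function fitting $n$ samples $\eps$ below the noise level
satisfies
\begin{equation}\label{eq:BS}
 \Lip(f)\;\gtrsim\;\eps\sqrt{d/q}\,.
\end{equation}
The uniform distribution on the sphere attains this bound.

This is not the only possible trade-off. Assuming exponential concentration,
\citet{Peter26a} recovers \eqref{eq:BS} under the burn-in condition $q\le61$, and obtains
$\Lip(f)\gtrsim\eps\sqrt d/q$ beyond it. He attains the second bound by an example of
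dimension $e^{\Theta(Q)}$. Two different laws suggest an inverse question: \emph{which
functions of $q$ are the law of robustness of some distribution on $\R^d$?} For instance,
can the exponent lie strictly between $\frac12$ and $1$? Can it vary with the budget? Can
robustness appear abruptly once the budget crosses a threshold?

We show that there are only three constraints. A larger budget does not hurt. Multiplying
the budget by $K$ improves the Lipschitz constant by a factor $O(K)$ at most. A budget
$q\le d$ comes within a factor $O(\sqrt{d/q})$ of what an unlimited budget achieves.
Every curve that respects these constraints occurs.

To attain a law, the rare events on which a Lipschitz function deviates from its mean must
cover almost the whole distribution, because the sample consists of typical points. In
Peter's example each event uses its own coordinate, which is why the dimension is
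exponential. In ours, a data point consists of many patches drawn independently from one
random coset of a sparse code over the circle. The coset has few degrees of freedom and is
repeated in every patch, so it is cheap to store and hard to perturb. A function of the
coset has only high frequencies, so each fixed Lipschitz function remains concentrated.

\subsection{Main Results}\label{sec:main}

For $q_0\ge1$, call a bounded function $D:[q_0,\infty)\to(0,\infty)$ a \emph{profile} in
dimension $d$ if
\begin{equation}\label{eq:profile}
 D\text{ is nondecreasing},\qquad
 \frac{D(q)}q\text{ is nonincreasing},\qquad
 D(q)\ge\min\Big\{1,\sqrt{\frac qd}\Big\}\sup D .
\end{equation}
The value $D(q)$ plays the role of a robustness radius, the reciprocal of a Lipschitz
constant. Our results are as follows.

\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=2.4em]
\item \textbf{Every profile is a law (Theorem~\ref{thm:real}).}
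For every profile with $\sup D=1$ there is an isotropic sub-Gaussian distribution on the
unit sphere of $\R^d$ whose optimal Lipschitz constant is $\eps/D(q)$, up to absolute
factors, for all $q\ge q_0$. Here $q_0$ may be as small as a constant multiple of $\log n$.

\item \textbf{Every law is a profile (Theorem~\ref{thm:conv}).}
For every distribution on $\R^d$ and all $q\gtrsim\log^2n$, the reciprocal of the optimal
Lipschitz constant obeys \eqref{eq:profile} up to constant factors. The comparison is
between two sample sizes and two error levels that differ by constant factors. No
concentration or moment assumption is made.

\item \textbf{The exact $\psi_\alpha$ law (Theorem~\ref{thm:psi}).}
For $\alpha\in[1,2]$, $\psi_\alpha$ concentration forces
$\Lip(f)\gtrsim\eps\sqrt d\,q^{-1/\alpha}$. One distribution, which also satisfies the
Lata{\l}a--Oleszkiewicz inequality, attains this bound for all
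$\log n\lesssim q\le d^{\alpha/2}$. Hence $O(1)$-Lipschitz fits need complexity of order
$nd^{\alpha/2}$, and no more is forced. In particular, some burn-in is necessary for
\eqref{eq:BS} whenever $\alpha<2$.
\end{enumerate}

\noindent
The case $\alpha=1$ of (C) answers the first open problem of \citet[Section~5]{Peter26a},
which asks for a counterexample in polynomial dimension. Table~\ref{tab:results} lists
the laws and the dimensions in which they are attained.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & covariates & Lipschitz constant & attained in dimension\\
\midrule
\citet{BS21} & Gaussian concentration & $\eps\sqrt{d}\,q^{-1/2}$ & $d\ge q$\\
\citet{Peter26a} & exponential concentration & $\eps\sqrt d\,q^{-1}$ & $d=e^{\Theta(nq)}$\\
Theorem~\ref{thm:psi} & $\psi_\alpha$ concentration & $\eps\sqrt d\,q^{-1/\alpha}$ & $d\ge q^{2/\alpha}$\\
Theorem~\ref{thm:real} & built from a profile $D$ & $\eps/D(q)$ & $d$ as in \eqref{eq:profile}\\
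\bottomrule
\end{tabular}
\caption{Laws of robustness at budget $q=Q/n\ge1$, with constants omitted. Except in the
second row, the matching constructions assume $q\gtrsim\log n$.}
\label{tab:results}
\end{table}

\paragraph{Scope.} As in the universal law, the function classes are arbitrary and may
depend on the distribution. We make no claim about a particular architecture. The
classification leaves out budgets below a constant multiple of $\log^2n$. Numerical
constants are not optimized.

\subsection{Related Work}\label{sec:related}

\citet{BLN21} conjectured a law of robustness for two-layer networks, and \citet{Shmalo26}
proved it up to a logarithm for piecewise-linear activations. The universal law
\eqref{eq:BS} is due to \citet{BS21}. They also show its tightness by placing bumps after a
random projection, and we adapt both steps (Lemmas~\ref{lem:upper} and~\ref{lem:trade}(b)).
\citet{WHZ23} give lower bounds for arbitrary bounded covariates, and \citet{Peter26b}
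extends \eqref{eq:BS} to heterogeneous mixtures, vector outputs and dependent data.

The closest work is \citet{Peter26a}. His Propositions~4.8 and~4.9 give the second row of
Table~\ref{tab:results}, and his Corollary~4.14 treats $\psi_\alpha$ tails under the
burn-in. Our lower bounds use his master theorem; the one in (C) is a routine application
of it, and the content of (C) is its sharpness. For isotropic log-concave measures,
\citet[Theorem~10.1]{Braz26} obtains a logarithmic Sobolev inequality with constant
$O(\log d)$ after discarding a small set. For those measures, exponential tails therefore
have little effect on typical points. In our examples the tails affect every point, since
the distributions are invariant under a transitive group of rotations.

Several of our tools come from other subjects. \citet{KN06} used the absence of low
frequencies on quotients by codes and lattices to prove nonembeddability theorems. Our
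matrices define the low-density codes of \citet{Gallager62}, analyzed by expansion as in
\citet{SS96}. Lemma~\ref{lem:trade}(a) is the random partition of \citet{CKR05} with the
padding estimate of \citet{MN07}. Dividing the information in a fitted model among
individual samples follows \citet{BZV20}, and mutual information was used in a law of
robustness by \citet{KLS24}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model and states the results that we quote.

\subsection{The Regression Model}

We use the setting of \citet{Peter26a}. The pairs $(x_i,y_i)_{i\le n}$ are i.i.d.\ in
$\R^d\times[-1,1]$ with $x_i\sim\mu$. Put $z_i\coloneqq y_i-\E[y_i\mid x_i]$ and
$\sigma^2\coloneqq\E z_i^2$. Given a margin $\eps\in(0,\sigma^2]$, a function $f$ is a
\emph{fit} if $\frac1n\sum_i(f(x_i)-y_i)^2\le\sigma^2-\eps$. The labels are \emph{random
signs} if they are uniform on $\{-1,1\}$ and independent of the covariates; then
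$\sigma^2=1$. Lipschitz constants refer to the Euclidean norm $\norm\cdot$. For a failure
probability $\delta\in(0,1)$, the \emph{sample condition} is
\begin{equation}\label{eq:sample}
 n\eps^2\;\ge\;2^{12}\log(16/\delta).
\end{equation}

\begin{definition}[Complexity]\label{def:Q}
Let $\cF=\{f_w\}$ be indexed by a set of diameter at most $W$ in a $p$-dimensional normed
space, and let $w\mapsto f_w$ be $J$-Lipschitz into the supremum norm, where $W,J\ge1$.
Then $\cF$ has \emph{complexity} $Q\coloneqq p\log(48WJ/\eps)+\log(16/\delta)$.
\end{definition}

A class of $M$ functions with values in $[-1,1]$ can be indexed by equally spaced points
of $[0,1]$, with $p=W=1$ and $J=2M$. Under \eqref{eq:sample} its complexity is then at most
$\log M+n$. To compare arbitrary distributions we use finite classes and the expected loss.

\begin{definition}[Optimal Lipschitz constant]\label{def:L}
For $\eta\in(0,1)$, let $\sL_\mu(n,q,\eta)$ be the infimum of all $L$ for which some class
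$\cF$ of at most $e^{nq}$ functions, each $L$-Lipschitz, satisfies
\begin{equation}\label{eq:loss}
 \E\,\min_{f\in\cF}\ \frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2\;\le\;\eta
\end{equation}
when the labels are random signs.
\end{definition}

\begin{definition}[$\psi_\alpha$ concentration]\label{def:psi}
The measure $\mu$ has \emph{$\psi_\alpha$ concentration} with constant $c$ if
$\mu(|f-\E_\mu f|\ge t)\le2\exp(-(t\sqrt{d/c})^\alpha)$ for all $t\ge0$ and all bounded
$1$-Lipschitz $f$.
\end{definition}

\subsection{Probabilistic Toolbox}

\begin{fact}[{\citealp[Theorem~3.14, Corollary~3.11 and the proof of Theorem~3.15]{Peter26a}}]
\label{fact:master}
Assume \eqref{eq:sample}, and let $\cF$ have complexity $Q$. Suppose that every
$L$-Lipschitz $f:\R^d\to[-1,1]$ satisfies
$\Prob[\sum_iz_i(f(x_i)-\E_\mu f)\ge n\eps/16]\le e^{-Q}$. Then, with probability at least
$1-\delta$, every fit in $\cF$ has Lipschitz constant greater than $L$.
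\end{fact}

Let $\T\coloneqq\R/2\pi\Z$, and equip $\T^k$ with the uniform probability measure and the
flat metric. For $s\in[1,2)$ put $\Var_s[h]\coloneqq\E h^2-(\E|h|^s)^{2/s}$, so that
$\Var_s[h]\le\Var[h]$.

\begin{fact}[Inequalities on the torus]\label{fact:torus}
Smooth functions $h$ on $\T^k$ satisfy
\[
 \E\,e^{\lambda(h-\E h)}\le e^{\lambda^2\Lip(h)^2/2}\quad(\lambda\in\R)
 \qquad\text{and}\qquad
 \Var_s[h]\le2(2-s)\,\E\norm{\nabla h}^2 .
\]
Both follow from the logarithmic Sobolev inequality
$\mathrm{Ent}(h^2)\le2\,\E\norm{\nabla h}^2$ of \citet{Weissler80}; see \citet{Ledoux01}
and \citet{LO00}. On any product space, $\Var_s$ is at most the sum of its expected
conditional versions in the individual factors \citep{LO00}.
\end{fact}

\begin{fact}[Random projections; {\citealp[Lemma~2.2]{DG03}}]\label{fact:JL}
If $\Pi$ is a uniformly random orthogonal projection of rank $k$ in $\R^d$ and $v\ne0$, then
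$\Prob[\norm{\Pi v}\le\frac15\sqrt{k/d}\,\norm v]\le(e/25)^{k/2}\le e^{-k}$.
\end{fact}

\begin{lemma}[Sparse matrices without short relations]\label{lem:code}
For every even $N\ge512$ there is an $N\times\frac N2$ matrix $G$ of nonnegative integers,
with row sums $6$ and column sums $12$, such that every $k\in\Z^N\setminus\{0\}$ with
$G^\top k=0$ has more than $N/256$ nonzero entries. Moreover
$\norm G_{\mathrm{op}}^2\le72$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\section{Two Criteria}\label{sec:criteria}

We reduce lower bounds to one exponential moment, and upper bounds to a covering problem.

\begin{lemma}[Lower-bound criterion]\label{lem:lower}
Let $q,T>0$, and suppose that every bounded $1$-Lipschitz $f$ satisfies
\begin{equation}\label{eq:H}
 \E_\mu\exp\big(q\,|f-\E_\mu f|/T\big)\;\le\;e^{q}.
\end{equation}
Assume \eqref{eq:sample}, and let $\cF$ have complexity at most $nq$. Then, with
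probability at least $1-\delta$, every fit in $\cF$ has Lipschitz constant at least
$\eps/(64T)$.
\end{lemma}
\begin{proof}
Let $f$ be bounded and $L$-Lipschitz with $L\coloneqq\eps/(64T)$. Since $|z_i|\le2$, the
event in Fact~\ref{fact:master} implies $\sum_i|f(x_i)-\E_\mu f|\ge2nLT$. By \eqref{eq:H},
independence and Markov's inequality, this has probability at most $e^{nq-2nq}\le e^{-Q}$.
\end{proof}

Write $A^r\coloneqq\{x:\dist(x,A)<r\}$, and call a Borel set $A$
\emph{$(r,\beta)$-isolating} if $\mu(A^r)\le\beta$.

\begin{lemma}[Upper-bound criterion]\label{lem:upper}
Suppose that $M$ sets, each $(r,\beta)$-isolating, cover all but mass $\zeta$ of $\mu$.
Then there is a class of at most $(M+1)^n$ functions $\R^d\to[-1,1]$, each
$(2/r)$-Lipschitz, with the following property. For every labeling of $x_1,\dots,x_n$ by
signs, some member interpolates the labels at all indices outside a set $B$, where $B$
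depends only on the covariates and $\E|B|\le n(\zeta+n\beta)$.
\end{lemma}
\begin{proof}
The class consists of the functions $-1+2(1-\dist(\cdot,A)/r)_+$, where $A$ is a union of
at most $n$ of the sets. The empty union gives the constant $-1$. Let $A(x)$ be the first
set containing $x$, or $\emptyset$ if there is none. Let $B$ consist of the indices $l$
such that $A(x_l)=\emptyset$ or $x_l\in A(x_i)^r$ for some $i\ne l$. By independence,
$\Prob[l\in B]\le\zeta+n\beta$. Given the labels, take $A=\bigcup_{i:y_i=1}A(x_i)$.
\end{proof}

\section{Every Profile Is a Law of Robustness}\label{sec:real}

We build a distribution from independent blocks. Block $j$ has radius about $2^{-j}$, and
its coset can be stored at a cost of order $N_j$. The numbers $N_j$ are later read off
from the profile.

\subsection{The Coset Distribution}

Let $d=2m$ and identify $\R^d$ with $\mathbb C^m$. Fix a finite set $\cJ$ of positive
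integers and even integers $N_j$ with
\begin{equation}\label{eq:N}
 512\;\le\;N_j\;\le\;4^{-j}m\qquad(j\in\cJ).
\end{equation}
Put $b_j\coloneqq\lfloor4^{-j}m/N_j\rfloor$, so that
$\frac12\,4^{-j}m\le N_jb_j\le4^{-j}m$. Let $G_j$ be the matrix of Lemma~\ref{lem:code}
for $N=N_j$. Draw, independently and uniformly,
\[
 t_j\in\T^{N_j},\qquad \theta_{j,1},\dots,\theta_{j,b_j}\in\T^{N_j/2}\quad(j\in\cJ),
 \qquad\theta_0\in\T^{\,m-\sum_jN_jb_j}.
\]
The \emph{coset distribution} $\mu$ is the law of the unit vector
\begin{equation}\label{eq:X}
 X(t,\theta)\;\coloneqq\;\frac1{\sqrt m}\Big(e^{\mathrm i\theta_0},\
 \big(e^{\mathrm i(t_j+G_j\theta_{j,a})}\big)_{j\in\cJ,\ a\le b_j}\Big),
\end{equation}
with exponentials taken entrywise. Block $j$ thus consists of $b_j$ \emph{patches}, whose
phases are independent uniform points of the coset $t_j+G_j\T^{N_j/2}$.

Call a function of $t$ \emph{invariant} if it is unchanged by the shifts
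$t_j\mapsto t_j+G_j\phi$, for all $j\in\cJ$ and $\phi\in\T^{N_j/2}$. The average over
$\theta$ of any function of $X(t,\theta)$ is invariant, since the shift can be absorbed
into $\theta_{j,1},\dots,\theta_{j,b_j}$.

\subsection{The Lemmas}

For smooth $f$ on $\R^d$, put $F(t,\theta)\coloneqq f(X(t,\theta))$ and let $\nabla_jf$
be the part of $\nabla f$ in block $j$. The chain rule gives
\begin{equation}\label{eq:chain}
 \norm{\nabla_\theta F}^2\le\frac{72}m\,\norm{\nabla f(X)}^2,
 \qquad
 \norm{\nabla_{t_j}F}^2\le\frac{b_j}m\,\norm{\nabla_jf(X)}^2
 \le\frac{4^{-j}}{N_j}\,\norm{\nabla_jf(X)}^2 .
\end{equation}
Invariance supplies a second factor $1/N_j$ in the variable $t_j$.

\begin{lemma}[Spectral gap for invariant functions]\label{lem:gap}
Let $h$ be smooth and invariant. With all variables other than $t_j$ fixed,
\[
 \Var_{t_j}[h]\;\le\;\frac{256}{N_j}\,\E_{t_j}\norm{\nabla_{t_j}h}^2 .
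\]
\end{lemma}
\begin{proof}
By invariance, the Fourier coefficient of $h$ at $k\in\Z^{N_j}$ vanishes unless
$G_j^\top k=0$. By Lemma~\ref{lem:code}, each such $k\ne0$ has $\norm k^2\ge N_j/256$.
Apply Parseval's identity.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
The coset distribution is centered, has covariance $\frac1dI_d$, and satisfies
$\E e^{\langle v,X\rangle}\le e^{72\norm v^2/d}$ for all $v\in\R^d$. For every $q\ge4$ it
satisfies \eqref{eq:H} with $T=16\,S(q)$, where
\[
 S(q)\;\coloneqq\;\sqrt{\frac qd}+\max_{j\in\cJ}\,2^{-j}\min\Big\{1,\frac q{N_j}\Big\}
\]
and an empty maximum is $0$.
\end{lemma}
\begin{proof}
By mollification it suffices to consider smooth $1$-Lipschitz $f$. Put
$F_1\coloneqq\E_\theta F$. By \eqref{eq:chain} and Fact~\ref{fact:torus},
\begin{equation}\label{eq:fiber}
 \E_\theta\,e^{\lambda(F-F_1)}\;\le\;e^{72\lambda^2/d}\qquad\text{for all }t\text{ and }\lambda .
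\end{equation}

\emph{Linear functions.} Since $N_j\ge512$, no integer vector with one or two nonzero
entries lies in the kernel of $G_j^\top$. Given $t$, every nontrivial character in at most
two of the phases of $X$ therefore has mean zero. So the phases are conditionally uniform
and pairwise independent. This gives the mean and the covariance. It also gives $F_1=0$
for linear $f$, and then \eqref{eq:fiber} is the sub-Gaussian bound.

\emph{Blocks with $N_j\le q$.} Write $S\coloneqq S(q)$, and let $F_2$ be the average of
$F_1$ over the variables $t_j$ with $N_j\le q$. These blocks have $2^{-j}\le S$. Changing
their variables moves $X$ by at most $2(\sum_{j:N_j\le q}4^{-j})^{1/2}\le3S$. Hence
$|F_1-F_2|\le3S$.

\emph{Blocks with $N_j>q$.} These blocks have $2^{-j}/N_j\le S/q$. The function
$h\coloneqq F_2-\E F$ is invariant and depends only on their variables. By
\eqref{eq:chain} and Jensen's inequality,
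\[
 \sum_j\frac{256}{N_j}\,\norm{\nabla_{t_j}h}^2\;\le\;256\max_{j:N_j>q}\frac{4^{-j}}{N_j^2}
 \;\le\;\lambda_0^{-2},\qquad\text{where }\lambda_0\coloneqq\frac q{16S}.
\]
The function $e^{\lambda h/2}$ is invariant as well. Subadditivity of the variance and
Lemma~\ref{lem:gap} give, for $|\lambda|\le\lambda_0$,
\[
 \E e^{\lambda h}\;\le\;\big(1-\lambda^2/(4\lambda_0^2)\big)^{-1}\big(\E e^{\lambda h/2}\big)^2 .
\]
We iterate this inequality as in \citet{BL97}. Since $h$ is bounded and centered,
$(\E e^{\lambda h/2^k})^{2^k}\to1$, and so
$\E e^{\pm\lambda_0h}\le\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le e$.

\emph{Conclusion.} Write $F-\E F=(F-F_1)+(F_1-F_2)+h$ and integrate over $\theta$ first.
As $S^2\ge q/d$, we have $72\lambda_0^2/d\le9q/32$. Also $3S\lambda_0=6q/32$. Summing over
the two signs gives $\E e^{\lambda_0|F-\E F|}\le2e\cdot e^{15q/32}$, which is at most $e^q$
for $q\ge4$.
\end{proof}

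\begin{lemma}[Isolating the cosets]\label{lem:cover}
For each $j\in\cJ$, the support of $\mu$ is covered by $2^{12N_j}$ sets that are
$(2^{-j-11},e^{-N_j})$-isolating.
\end{lemma}
\begin{proof}
Write $N,b,G$ for $N_j,b_j,G_j$, and put $\gamma\coloneqq\pi/2^{12}$. Cover $\T^N$ by
$2^{12N}$ cubes $u+[-\gamma,\gamma]^N$. Let $A_u$ be the compact set of all points
$X(t,\theta)$ with $t_j$ in the cube centered at $u$. These sets cover the support.

Suppose that $X(t',\theta')$ is within $2^{-j-11}\le\gamma\sqrt{Nb/m}$ of a point of $A_u$.
In one of the $b$ patches of block $j$, the two points then differ by at most
$\gamma\sqrt{N/m}$. An arc is at most $\pi/2$ times as long as its chord, so their phases
in this patch are within $\frac\pi2\gamma\sqrt N$ in $\T^N$. Thus $t_j'-u$ is within
$(1+\frac\pi2)\gamma\sqrt N$ of $G\phi$ for some $\phi\in\T^{N/2}$.

Round each coordinate of $\phi$ to a multiple of $2\gamma$. This moves each coordinate of
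$G\phi$ by at most $6\gamma$, and there are $2^{6N}$ rounded points. Hence $t_j'$ lies in
a fixed union of $2^{6N}$ balls of radius $9\gamma\sqrt N$. Each ball has normalized
volume at most $(9\gamma\sqrt{2\pi e}/2\pi)^N\le(6\gamma)^N$. The union therefore has
probability at most $(384\gamma)^N\le e^{-N}$.
\end{proof}

\begin{corollary}[Fitting with one block]\label{cor:fit}
Let the labels be random signs, let $j\in\cJ$, and suppose that $N_j\ge\log(n^2/\delta)$.
There is a class of at most $e^{9nN_j}$ functions $\R^d\to[-1,1]$, each
$2^{j+12}\eps$-Lipschitz, that contains a fit with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:upper} to the sets of Lemma~\ref{lem:cover}, noting that
$2^{12N_j}+1\le e^{9N_j}$. Then $\Prob[B\ne\emptyset]\le n^2e^{-N_j}\le\delta$. Multiply
each function by $\eps$. An interpolant becomes a function with loss
$(1-\eps)^2\le1-\eps$.
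\end{proof}

\subsection{The Realization Theorem}

Rescaling the covariates rescales the law, so we may normalize the profile.

\begin{theorem}[Every profile is a law]\label{thm:real}
Let $d$ be even, let $2^{14}\le q_0\le d$, and let $D$ be a profile on $[q_0,\infty)$ with
$\sup D=1$. There is a centered distribution $\mu$ on the unit sphere of $\R^d$, with
covariance $\frac1dI_d$ and $\E e^{\langle v,X\rangle}\le e^{72\norm v^2/d}$, such that the
following hold for all $q\ge q_0$ and all $n,\eps,\delta$ satisfying \eqref{eq:sample}.
\begin{enumerate}[label=(\roman*)]
\item For every label distribution and every class of complexity at most $nq$, with
probability at least $1-\delta$, every fit $f$ in the class satisfies
\[
 \Lip(f)\;\ge\;2^{-16}\,\eps/D(q).
\]
\item Suppose that $q_0\ge32\log(n^2/\delta)$ and that the labels are random signs. There
is a class of at most $e^{n(q-1)}$ functions $\R^d\to[-1,1]$, hence of complexity at most
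$nq$, that contains a fit with probability at least $1-\delta$ and whose members satisfy
\[
 \Lip(f)\;\le\;2^{13}\,\eps/D(q).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Choice of the blocks.} By \eqref{eq:profile}, $D$ is continuous and $D(d)=1$. Let
$j_0$ be the least positive integer with $2^{-j_0}\le D(q_0)$. For
$j\in\cJ\coloneqq\{1,\dots,j_0\}$, put
\[
 q_j\;\coloneqq\;\min\{q\ge q_0:\ D(q)\ge2^{-j}\}\;\le\;d .
\]
Then $D(q_j)=2^{-j}$ for $j<j_0$, and $q_{j_0}=q_0$. In all cases
$2^{-j}\le D(q_j)\le2^{1-j}$. The third condition in \eqref{eq:profile} now gives
$q_j\le4^{1-j}d$. Let $N_j$ be the largest even integer not exceeding $q_j/16$. Then
$N_j\ge q_j/32$, and \eqref{eq:N} holds. Let $\mu$ be the resulting coset distribution.

\emph{(i).} The first two conditions in \eqref{eq:profile} give
$D(q_j)\min\{1,q/q_j\}\le D(q)$. For $q\le d$, the third gives $\sqrt{q/d}\le D(q)$, and
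hence $S(q)\le33D(q)$. By Lemma~\ref{lem:conc}, \eqref{eq:H} holds with $T=2^{10}D(q)$.
It also holds with this $T$ for $q>d$, because then $D(q)=1$ and $|f-\E_\mu f|\le2$ on the
sphere. Apply Lemma~\ref{lem:lower}.

\emph{(ii).} Let $j$ be the least positive integer with $2^{-j}\le D(q)$. Then $j\in\cJ$,
$2^{j}\le2/D(q)$ and $q_j\le q$. Moreover $N_j\ge q_0/32\ge\log(n^2/\delta)$ and
$9N_j\le9q/16\le q-1$. Apply Corollary~\ref{cor:fit}.
\end{proof}

\begin{corollary}[Expected-loss form]\label{cor:L}
In Theorem~\ref{thm:real}, let $\eta\in(0,1)$, let $n$ be large enough in terms of $\eta$,
and let $q_0\ge32\log(4n^2/\eta)$. Then for all $q\ge q_0$,
\[
 2^{-18}(1-\eta)/D(q)\;\le\;\sL_\mu(n,q,\eta)\;\le\;2^{13}/D(q).
\]
\end{corollary}
\begin{proof}
The upper bound is (ii) with $\eps=1$ and $\delta=\eta/4$, since the loss is at most $4$.
For the lower bound, take a class as in Definition~\ref{def:L} and clip its members to
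$[-1,1]$. This increases neither losses nor Lipschitz constants. With
$\eps=\delta=(1-\eta)/2$, the clipped class has complexity at most $2nq$. By Markov's
inequality it contains a fit with probability at least $(1-\eta)/(1+\eta)>\delta$. Apply
(i) at budget $2q$, and use $D(2q)\le2D(q)$.
\end{proof}

\subsection{The \texorpdfstring{$\psi_\alpha$}{psi-alpha} Scale}

For a power law, the same distribution can be used for all sample sizes, and it satisfies
the functional inequality that corresponds to its tails.

\begin{theorem}[The exact $\psi_\alpha$ law]\label{thm:psi}
Let $\alpha\in[1,2]$, and let $n,\eps,\delta$ satisfy \eqref{eq:sample}.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\mu$ has $\psi_\alpha$ concentration with constant $c$, and that $\cF$
has complexity at most $nq$, where $q\ge1$. With probability at least $1-\delta$, every fit
$f\in\cF$ satisfies
\[
 \Lip(f)\;\ge\;2^{-8}\,\eps\sqrt{d/c}\;q^{-1/\alpha}.
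\]
\item For every even $d$ there is a distribution $\mu$ on the unit sphere of $\R^d$,
depending only on $d$ and $\alpha$, that has $\psi_\alpha$ concentration with $c=2^{20}$
and the following property. If the labels are random signs and
\[
 \max\{2^{15},\,128\log(n^2/\delta)\}\;\le\;q\;\le\;d^{\alpha/2},
\]
then some class of complexity at most $nq$, whose members are
$2^{18}\eps\sqrt d\,q^{-1/\alpha}$-Lipschitz, contains a fit with probability at least
$1-\delta$.
\item The distribution in (ii) satisfies the Lata{\l}a--Oleszkiewicz inequality: for all
smooth $f$ and all $s\in[1,2)$,
\[
 \E_\mu f^2-\big(\E_\mu|f|^s\big)^{2/s}\;\le\;\frac{2^{12}}d\,(2-s)^{2-2/\alpha}\,
 \E_\mu\norm{\nabla f}^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i).} For bounded $1$-Lipschitz $f$, put $Y\coloneqq\sqrt{d/c}\,|f-\E_\mu f|$.
Integrating the tail gives $\E e^{Y^\alpha/2}\le3$. By Young's inequality,
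$q^{1-1/\alpha}Y\le q+Y^\alpha$. Hence
$\E\exp(q^{1-1/\alpha}Y/4)\le\sqrt3\,e^{q/4}\le e^q$. This is \eqref{eq:H} with
$T=4\sqrt{c/d}\,q^{1/\alpha}$, and Lemma~\ref{lem:lower} applies.

\emph{(ii).} Put $\nu_j\coloneqq(4^{-j}m)^{\alpha/2}$ and
$\cJ\coloneqq\{j\ge1:\nu_j\ge512\}$. Let $N_j$ be the largest even integer not exceeding
$\nu_j$. Then \eqref{eq:N} holds; let $\mu$ be the coset distribution. Since
$N_j\ge\nu_j/2$,
\begin{equation}\label{eq:power}
 2^{-j}\;\le\;2N_j^{1/\alpha}/\sqrt m\qquad(j\in\cJ).
\end{equation}
It follows that $S(u)\le4u^{1/\alpha}/\sqrt d$ for $u\ge1$. By Lemma~\ref{lem:conc} and
Markov's inequality, a $1$-Lipschitz function deviates from its mean by
$128u^{1/\alpha}/\sqrt d$ or more with probability at most $e^{-u}$, provided $u\ge4$.
This probability is therefore at most $2e^{-u/6}$ for every $u\ge0$. Thus $\mu$ has
$\psi_\alpha$ concentration with constant $(6\cdot128)^2\le2^{20}$.

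Given $q$, let $j$ be the least positive integer with $\nu_j\le q/16$. Since $\nu_0>q/16$
and $\nu_{j-1}\le4\nu_j$, we have $\nu_j\ge q/64$. Hence $j\in\cJ$,
$q/128\le N_j\le q/16$, and $2^j=\sqrt m\,\nu_j^{-1/\alpha}\le64\sqrt d\,q^{-1/\alpha}$.
Apply Corollary~\ref{cor:fit}.

\emph{(iii).} See Appendix~\ref{app:LO}.
\end{proof}

\section{Every Law of Robustness Is a Profile}\label{sec:conv}

In this section $\mu$ is an arbitrary Borel probability measure on $\R^d$. We first turn
any class that fits random signs into a cover by isolating sets. We then reduce the number
of sets at the expense of their radius, and return to a class by Lemma~\ref{lem:upper}.

\subsection{The Lemmas}

A fitted function separates one sample from a constant fraction of the distribution.
Isolating that sample takes about $\log n$ such functions, and storing them separately
would cost $q\log n$. Steps~3 and~4 of the next proof lower this cost to $q+\log^2n$.

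\begin{lemma}[From a class to a cover]\label{lem:extract}
Let $n\ge2$, $L>0$ and $\zeta\in(0,1)$. Suppose that a class $\cF$ of at most $e^{nq}$
functions, each $L$-Lipschitz, satisfies \eqref{eq:loss} with $\eta=\zeta/80$. Put
\[
 r\coloneqq\frac1{8L},\qquad\beta\coloneqq\frac{25}{\zeta n}.
\]
Then all but mass $3\zeta$ of $\mu$ is covered by at most $\exp(C_\zeta(q+\log^2n))$ sets
that are $(r,\beta)$-isolating, where $C_\zeta$ depends only on $\zeta$.
\end{lemma}

\begin{proof}
\emph{Step 1 (one sample).} Let $f$ be the first minimizer of the empirical loss in $\cF$,
and let $l$ be an independent uniform index in $\{1,\dots,n\}$. Put $X\coloneqq x_l$ and
$U\coloneqq y_lf$. Thus $X\sim\mu$, and $U$ is a random $L$-Lipschitz function with
finitely many possible values. Let $\pi$ be the law of $U$, and $\pi_x$ its conditional law
given $X=x$. Since $\E(U(X)-1)^2\le\zeta/80$,
\begin{equation}\label{eq:hit}
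 \Prob[U(X)<\tfrac12]\;\le\;\zeta/20 .
\end{equation}
The covariates are independent of each other and of $y=(y_1,\dots,y_n)$. So the mutual
information satisfies
\[
 I(X;U)\;\le\;\frac1n\sum_iI(x_i;f\mid y)\;\le\;\frac1n\,I(x_1,\dots,x_n;f\mid y)\;\le\;q .
\]
The variable $\log(\pi_X(U)/\pi(U))$ has mean $I(X;U)$. Its negative part has mean at most
$\E[\pi(U)/\pi_X(U)]\le1$. With $q^\ast\coloneqq20(q+1)/\zeta$, Markov's inequality gives
\begin{equation}\label{eq:info}
 \Prob\big[\pi_X(U)>e^{q^\ast}\pi(U)\big]\;\le\;\zeta/20 .
\end{equation}
Finally, put $\kappa(x,x')\coloneqq\sum_u\pi_x(u)\sgn u(x')$, with $\sgn0=0$. For each
fixed $x'$,
\[
 \norm{\kappa(\cdot,x')}_{L^2(\mu)}^2
 =\E\Big[\sgn f(x')\cdot\frac1n\sum_iy_i\,\kappa(x_i,x')\Big]
 \le\frac1{\sqrt n}\,\norm{\kappa(\cdot,x')}_{L^2(\mu)} ,
\]
because the labels are random signs. Hence $\iint\kappa^2\,d\mu\,d\mu\le1/n$.

\emph{Step 2 (cutting a set).} Call $x$ \emph{good} if
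\[
 \pi_x\big\{u:\ u(x)\ge\tfrac12\text{ and }\pi_x(u)\le e^{q^\ast}\pi(u)\big\}\ge\tfrac9{10}
 \qquad\text{and}\qquad
 \int\kappa(x,\cdot)^2\,d\mu\le\frac1{\zeta n}.
\]
By \eqref{eq:hit}, \eqref{eq:info} and Markov's inequality, the good points have mass at
least $1-2\zeta$. Say that $u$ \emph{cuts} a Borel set $R$ if
$\mu(R\cap\{u>0\})\le\frac34\mu(R)$.

Let $\mu(R)>\beta$ and let $x$ be good. By Cauchy--Schwarz,
$\int_R\kappa(x,\cdot)\,d\mu\le\mu(R)/5$. Since $\mathbf 1\{u>0\}\le(1+\sgn u)/2$, the
$\pi_x$-average of $\mu(R\cap\{u>0\})$ is at most $\frac35\mu(R)$. So $u$ cuts $R$ with
$\pi_x$-probability at least $\frac15$. By the first condition on $x$,
\[
 \pi\big\{u:\ u\text{ cuts }R\text{ and }u(x)\ge\tfrac12\big\}\;\ge\;
 \omega\coloneqq e^{-q^\ast}/10 .
\]
Integrate over $x$. For every Borel set $V$ of good points, we obtain a function $u$ such
that
\begin{equation}\label{eq:cut}
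 u\text{ cuts }R\qquad\text{and}\qquad\mu\big(V\cap\{u\ge\tfrac12\}\big)\ge\omega\,\mu(V).
\end{equation}

\emph{Step 3 (few functions suffice).} Put $k\coloneqq\lceil4\log n\rceil$ and
$\vartheta\coloneqq\omega\zeta n^{-k}$. From the set of good points, remove
$(r,\beta)$-isolating subsets of mass at least $\vartheta$, one at a time, for as long as
this is possible. At most $1/\vartheta$ sets are removed, and we include them in the cover.
In the remainder $Z$, every Borel set $A$ with $\mu(A)\ge\vartheta$ has $\mu(A^r)>\beta$.

We claim that for each $R$ with $\mu(R)>\beta$ there are at most $n$ functions $u$, each
cutting $R$, whose sets $\{u\ge\frac14\}$ cover $Z$ up to a set $E_R$ of mass at most
$\vartheta/\omega$. Choose them one at a time. While the uncovered part $V$ of $Z$ has mass
greater than $\vartheta/\omega$, take $u$ from \eqref{eq:cut} and record the set
$A\coloneqq V\cap\{u\ge\frac12\}$. Then $\mu(A^r)>\beta$. Every set recorded later lies in
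$\{u<\frac14\}$, and so is at distance at least $1/(4L)=2r$ from $A$. The neighborhoods
$A^r$ are therefore disjoint, and the process stops within $1/\beta\le n$ steps.

\emph{Step 4 (recursion).} Build a tree whose nodes are sequences $(u_1,\dots,u_a)$,
starting from the empty sequence. To each node attach the set
$R\coloneqq\bigcap_{i\le a}\{u_i>0\}$. The node is \emph{terminal} if $\mu(R)\le\beta$.
Otherwise its children are obtained by appending the functions that Step~3 provides for
$R$. Since $(3/4)^k\le1/n\le\beta$, the depth is at most $k$. There are thus at most $n^k$
terminal nodes and at most $n^k$ other nodes.

For each terminal node, add $A\coloneqq\bigcap_{i\le a}\{u_i\ge\frac14\}$ to the cover.
It is $(r,\beta)$-isolating because $A^r\subseteq R$. A point of $Z$ that lies in none of
the sets $E_R$ can be followed down the tree to one of these sets. The sets $E_R$ have
total mass at most $n^k\vartheta/\omega=\zeta$. So the cover misses mass at most $3\zeta$,
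and it has at most $n^k+n^k/(\omega\zeta)$ members.
\end{proof}

The two parts of the next lemma give the second and third conditions in
\eqref{eq:profile}.

\begin{lemma}[Trading radius for size]\label{lem:trade}
Let $\beta,\zeta\in(0,1]$, and let $Z$ be the union of $M$ sets that are
$(r,\beta)$-isolating. Then all but mass $\zeta$ of $Z$ can be covered in each of the
following ways.
\begin{enumerate}[label=(\alph*)]
\item For any integer $K\ge1$: by at most $6M^{1/K}/(\beta\zeta)$ sets that are
$(\frac r{2K},\beta)$-isolating.
\item For any positive integer $k\ge\log(1/(\beta\zeta))$: by at most $3\cdot9^k/\beta$
sets that are $(\frac r{20}\min\{1,\sqrt{k/d}\},\,2\beta)$-isolating.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Merging.} Suppose that countably many $(r',\beta')$-isolating sets have disjoint
$r'$-neighborhoods. Go through them in order, and start a new group whenever the total
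neighborhood mass of the current group would exceed $\beta'$. Two consecutive groups have
total neighborhood mass greater than $\beta'$. The unions of the groups thus form at most
$2/\beta'+1$ sets, each $(r',\beta')$-isolating.

\emph{(a).} Let the given sets be $A_1,\dots,A_M$, and put $\rho\coloneqq r/K$. Order the
sets uniformly at random, and choose $\ell$ independently and uniformly in
$\{0,\dots,K-1\}$. Let $B_j$ consist of the points $x$ such that
$\dist(x,A_j)\le\ell\rho$ and $\dist(x,A_i)>(\ell+1)\rho$ for every $A_i$ preceding $A_j$.
The neighborhoods $B_j^{\rho/2}$ are disjoint, and $B_j^{\rho/2}\subseteq A_j^r$. Merging
gives at most $3/\beta$ sets that are $(\rho/2,\beta)$-isolating.

For $x\in Z$ let $m_\ell\coloneqq|\{j:\dist(x,A_j)\le\ell\rho\}|$, so that $m_0\ge1$ and
$m_K\le M$. Given $\ell$, the point $x$ is covered exactly when the first of the
$m_{\ell+1}$ sets is among the $m_\ell$ closer ones. By the inequality of arithmetic and
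geometric means,
\[
 \Prob\Big[x\in\bigcup_jB_j\Big]=\frac1K\sum_{\ell=0}^{K-1}\frac{m_\ell}{m_{\ell+1}}
 \;\ge\;M^{-1/K}.
\]
After $\lceil M^{1/K}/\zeta\rceil$ independent repetitions, the expected uncovered mass of
$Z$ is at most $e^{-1/\zeta}\le\zeta$. Fix an outcome that achieves this bound.

\emph{(b).} Put $k'\coloneqq\min\{k,d\}$ and $\rho\coloneqq\frac r{10}\sqrt{k'/d}$. Let
$\Pi$ be a random projection of rank $k'$. If $\norm{x-x'}\ge r$, then
$\norm{\Pi(x-x')}<2\rho$ has probability at most $e^{-k}$ by Fact~\ref{fact:JL}; the
probability is $0$ when $k'=d$. For $x\in Z$, the open ball of radius $r$ around $x$ has
mass at most $\beta$. By Fubini's theorem and Markov's inequality, we can fix $\Pi$ and a
Borel set $Z'\subseteq Z$ with $\mu(Z\setminus Z')\le e^{-k}/\beta\le\zeta$ such that
\begin{equation}\label{eq:tube}
 \mu\{x':\norm{\Pi(x-x')}<2\rho\}\;\le\;2\beta\qquad\text{for all }x\in Z'.
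\end{equation}

Take a maximal $\rho/2$-separated set of centers in the range of $\Pi$. Partition the
range into Borel cells, each within $\rho/2$ of its center. By comparing volumes, at most
$9^{k'}$ centers lie within $2\rho$ of a given one, itself included. So the cells can be
colored with $9^{k'}$ colors in such a way that cells of one color are at least $\rho$
apart. For each cell $V$, the set $Z'\cap\Pi^{-1}V$ is $(\rho/2,2\beta)$-isolating by
\eqref{eq:tube}. Within one color these sets have disjoint $\rho/2$-neighborhoods. Merge
each color separately.
\end{proof}

\subsection{The Converse Theorem}

\begin{theorem}[Every law is a profile]\label{thm:conv}
For every $\eta\in(0,1)$ there are an integer $C_1$ and a constant $C_2$ with the following
property. Let $\mu$ be a Borel probability measure on $\R^d$, let $n\ge2$, and put
\[
 q_0\coloneqq C_2\log^2n,\qquad
 \sL^-(q)\coloneqq\sL_\mu(n,q,\eta),\qquad
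 \sL^+(q)\coloneqq\sL_\mu(C_1n,q,1/C_1).
\]
Then for all $q'\ge q\ge q_0$,
\begin{equation}\label{eq:conv}
 \sL^-(q)\le C_2\,\frac{q'}q\,\sL^+(q')
 \qquad\text{and}\qquad
 \sL^-(q)\le C_2\max\Big\{1,\sqrt{\frac dq}\Big\}\,\sL^+(q').
\end{equation}
Consequently, unless $\sL^+\equiv\infty$, there is a profile $D$ on $[q_0,\infty)$ such
that
\[
 \frac{\sL^-(q)}{C_2}\;\le\;\frac1{D(q)}\;\le\;\sL^+(q)\qquad\text{for all }q\ge q_0 .
\]
\end{theorem}

\begin{proof}
\emph{The two inequalities.} Put $\zeta\coloneqq\eta/20$ and
$C_1\coloneqq\lceil80/\zeta^2\rceil$. Let $L>\sL^+(q')$, and apply
Lemma~\ref{lem:extract} with sample size $C_1n$. It covers all but mass $3\zeta$ by $M$
sets that are $(r,\beta)$-isolating, where
\[
 r=\frac1{8L},\qquad\beta=\frac{25}{\zeta C_1n}\le\frac\zeta{2n},\qquad\log M\le C_3q' .
\]
Here $C_3$ depends only on $\eta$, provided $C_2\ge1$.

Apply Lemma~\ref{lem:trade}(a) with $K\coloneqq\lceil2C_3q'/q\rceil$, or
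Lemma~\ref{lem:trade}(b) with $k\coloneqq\lfloor q/5\rfloor$. Then $M^{1/K}\le e^{q/2}$ and
$9^k\le e^{q/2}$. If $C_2$ is large enough, $k$ meets the hypothesis of (b), and either
cover has at most $e^q-1$ members. Either cover misses mass at most $4\zeta$.

Lemma~\ref{lem:upper}, with sample size $n$, now gives a class of at most $e^{nq}$
functions with expected loss at most $4(4\zeta+2n\beta)\le\eta$. Their Lipschitz constants
are at most $32KL$ in case (a), and at most $320L\max\{1,\sqrt{d/k}\}$ in case (b).
Enlarging $C_2$ and letting $L\downarrow\sL^+(q')$ proves \eqref{eq:conv}.

\emph{The profile.} The function $\sL^+$ is nonincreasing. It is also bounded away from
zero. Indeed, as $L\to0$, the least empirical loss among all $L$-Lipschitz functions
increases to the least loss of a constant, whose mean is $1-1/(C_1n)>1/C_1$. Put
\[
 D(q)\;\coloneqq\;\sup_{q'\ge q_0}\
 \frac{\min\big\{1,\max\{q/q',\sqrt{q/d}\}\big\}}{\sL^+(q')}.
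\]
Each term satisfies \eqref{eq:profile}, and hence so does the supremum, which is positive
and bounded. The term $q'=q$ gives $D(q)\ge1/\sL^+(q)$, and it dominates the terms with
$q'<q$. By \eqref{eq:conv}, each term with $q'\ge q$ is at most $C_2/\sL^-(q)$.
\end{proof}

Corollary~\ref{cor:L} applies to $\sL^-$ and $\sL^+$ alike. So for fixed $\eta$, large $n$
and $\log^2n\lesssim q_0\le d$, the two theorems match. A function on $[q_0,\infty)$ is
comparable to both $\sL^-$ and $\sL^+$ for some distribution on $\R^d$ if and only if it is
comparable to the reciprocal of a profile. For odd $d$, append a zero coordinate to the
construction.

\section{Discussion and Open Problems}\label{sec:discussion}

The exponent $\frac12$ in \eqref{eq:BS} enters the classification as a boundary. Among all
laws with a given value at unlimited budget, the law of the sphere is the most demanding.
The exponent $1$ found by \citet{Peter26a} is a second boundary: no distribution rewards
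additional capacity at a faster rate. Within these limits the law is unconstrained, and it
can alternate between plateaus and linear gains. Isotropy, sub-Gaussian marginals and a
transitive symmetry group impose no further restriction, since all our examples have these
properties.

We leave two questions open.

\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \emph{Small budgets.} Theorem~\ref{thm:real} needs $q\gtrsim\log n$, and
Theorem~\ref{thm:conv} needs $q\gtrsim\log^2n$. Below $\log n$ the samples cannot be
isolated one at a time. Which laws occur in that range, and how do they depend on $n$?

\item \emph{Efficient classes.} Our fits are defined by distances to cosets of a random
sparse code, and we know no efficient way to evaluate them. For $\alpha<2$, can networks of
polynomial size achieve $O(1)$-Lipschitz fits with complexity close to $nd^{\alpha/2}$ on
some distribution with $\psi_\alpha$ concentration?
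\end{enumerate}

\appendix

\section{Sparse Matrices}\label{app:code}

This appendix gives the standard expansion argument with our constants.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Give each of $N$ left vertices $6$ half-edges and each of $N/2$ right vertices $12$
half-edges. Match the two sides uniformly at random, and let $G$ record the edge
multiplicities. The row and column sums give $\norm G_{\mathrm{op}}^2\le6\cdot12$.

Fix $1\le a\le N/256$. The edges from $a$ given left vertices all end in $3a$ given right
vertices with probability at most $(6a/N)^{6a}$. So the probability that some set of $a$
left vertices has at most $3a$ neighbors is at most
\[
 \binom Na\binom{N/2}{3a}\Big(\frac{6a}N\Big)^{6a}
 \;\le\;\Big(216\,e^4\,\frac{a^2}{N^2}\Big)^a\;\le\;5^{-a}.
\]
These bounds sum to less than $1$, so we can fix a matching with no such set.

Let $k\in\Z^N$ have a support of size $a$ with $1\le a\le N/256$. The support sends $6a$
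edges to more than $3a$ right vertices, so some right vertex receives exactly one of them.
The corresponding coordinate of $G^\top k$ equals a nonzero entry of $k$.
\end{proof}

\section{The Lata{\l}a--Oleszkiewicz Inequality}\label{app:LO}

\begin{proof}[Proof of Theorem~\ref{thm:psi}(iii)]
Replacing $f$ by $\sqrt{f^2+\tau}$ and letting $\tau\downarrow0$, we may assume $f>0$. Put
$F\coloneqq f\circ X$ and $H(t)\coloneqq(\E_\theta F^s)^{1/s}$. Then
\begin{equation}\label{eq:split}
 \Var_s[F]\;=\;\E_t\big[\E_\theta F^2-(\E_\theta F^s)^{2/s}\big]+\Var_s[H].
\end{equation}
By Fact~\ref{fact:torus} and \eqref{eq:chain}, the first term is at most
$\frac{144}m(2-s)\,\E_\mu\norm{\nabla f}^2$.

The function $H$ is smooth and invariant. By H\"older's inequality and \eqref{eq:chain},
\[
 \norm{\nabla_{t_j}H}^2\;\le\;\E_\theta\norm{\nabla_{t_j}F}^2
 \;\le\;\frac{4^{-j}}{N_j}\,\E_\theta\norm{\nabla_jf(X)}^2 .
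\]
Use the subadditivity of $\Var_s$ over the variables $t_j$. In each variable, apply the
better of Fact~\ref{fact:torus} and Lemma~\ref{lem:gap}. This gives
\[
 \Var_s[H]\;\le\;256\,\max_{j\in\cJ}\Big(\frac{4^{-j}}{N_j}
 \min\Big\{2-s,\frac1{N_j}\Big\}\Big)\,\E_\mu\norm{\nabla f}^2 .
\]
Put $a\coloneqq2-2/\alpha\in[0,1]$. Then $\min\{2-s,1/N_j\}\le(2-s)^aN_j^{a-1}$, and
$4^{-j}N_j^{a-2}=4^{-j}N_j^{-2/\alpha}\le4/m$ by \eqref{eq:power}. So the second term of
\eqref{eq:split} is at most $\frac{1024}m(2-s)^a\,\E_\mu\norm{\nabla f}^2$. Since
$2-s\le(2-s)^a$ and $1168/m\le2^{12}/d$, the inequality follows.
\end{proof}

\end{document}
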